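# Structural tests in additive regression under arbitrary concurvity

Claude

*Autonomous unpublished manuscript*

We study the problem of testing whether one component of an additive regression is linear when nothing is assumed about the design. The errors are Gaussian and the other components lie in known smoothness balls. The tested component has Hölder smoothness $s>1/4$ and is measured by its distance from the functions that the other components can imitate. When the balls are ellipsoids, such as $L_2$-Sobolev balls, we construct a multiscale test that keeps its level at every sample size. For a fixed number $d$ of components it attains, on every deterministic design, the adaptive rate $(\sqrt{\log\log n}/n)^{2s/(4s+1)}$ of the problem without nuisance. For $L_p$-Sobolev balls of integer order $\beta$ and fixed $d\ge3$, we find the minimax rate on the least favorable design up to a factor $n^{o(1)}$. It has the oracle exponent if and only if $p=2$ or $\beta\ge2s$. For every $p\neq2$ and $s\ge\beta$ it is the estimation rate $n^{-s/(2s+1)+o(1)}$. For $p=2$ and $s\ge\beta$ we also find the exponent when $d$ grows as a power of $n$.

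KEY WORDS: Additive models; Component analysis; Concurvity; Minimax hypothesis testing; Oracle property; Partial identification

## 1. INTRODUCTION

In *additive regression* the mean of a response given covariates $x=(x_1,\dots,x_d)$ is modeled as
$$F(x)=f_1(x_1)+\dots+f_d(x_d).\tag{1}$$
Much of the appeal of this model is that its components can be examined one at a time. Stone (1985) showed that each can be estimated at the univariate rate. Härdle, Sperlich and Spokoiny (2001), HSS for short, gave the counterpart for testing. They test linearity of $f_1$ against alternatives of unknown smoothness $s$ at the rate
$$r_n=\bigl(\sqrt{\log\log n}\,/\,n\bigr)^{2s/(4s+1)}.\tag{2}$$
This is the optimal adaptive rate of the univariate problem, see Ingster (1993) and Spokoiny (1996). We call it the *oracle rate*.

HSS aimed at deterministic and irregular designs, but their power bound requires a block of an inverse Gram matrix to stay bounded. The later oracle results known to us also assume that the design separates the components. This is done through design densities in Fan and Jiang (2005), Horowitz, Klemelä and Mammen (2006) and Mammen and Sperlich (2022), and through a minimal angle in Wahl (2014). Such assumptions exclude *concurvity*, where a function of one covariate is nearly an additive function of the others (Buja, Hastie and Tibshirani, 1989). Concurvity occurs in applications and is known to distort the usual tests, see Ramsay, Burnett and Krewski (2003).

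No test can detect the part of $f_1$ that the other components are able to imitate. We ask whether all the rest can be detected at the oracle rate, whatever the design. The answer depends on the geometry of the nuisance classes.

For ellipsoids, fixed $d$ and $s>1/4$ it can. The ellipsoids must be known, but their axes need not decay, and one covariate may be an exact function of another. For Lipschitz nuisance components, the case treated by HSS, and $s\ge1$ it cannot. There are then designs with equispaced marginals on which testing is as slow as estimation, up to $n^{o(1)}$. For $d\ge3$ the same happens for every $L_p$-Sobolev class with $p\ne2$ and integer order at most $s$.

The closest earlier work concerns convex null hypotheses for a single signal. Blanchard, Carpentier and Gutzeit (2018) showed that in dimension $N$ the squared separation is at most of order $\sqrt N$ for a Euclidean ball and nearly $N$ for an orthant. Gutzeit (2019) treated one Sobolev ball inside another, and Kania et al. (2025) treated $\ell_p$-balls. In those problems null and alternative are described in the same coordinates. An arbitrary design puts several nuisance balls in arbitrary position relative to the tested class, and their dimensions must not enter the rate.

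Our test pays explicitly for the worst bias of a ridge-type fit. For scalar parameters this idea is due to Donoho (1994); see also Armstrong and Kolesár (2018). Our lower bounds use priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002). The first of these papers found that even values of $p$ are easier than all others. We show that with two nuisance components only $p=2$ keeps this advantage.

Section 2 describes the test and Section 3 states the results. Section 4 gives an example, and Section 5 contains the proofs.

### 1.1 Model and testing problem

We observe
$$Y_i=F(X_i)+\sigma\zeta_i,\qquad i=1,\dots,n,\tag{3}$$
with $F$ as in (1), $n\ge 2$, $d\ge2$ and independent standard normal $\zeta_i$. The points $X_i\in[0,1]^d$ are deterministic and otherwise arbitrary. The variance is known, except in Section 3.4.

Functions are identified with their vectors of values on the design. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_n=n^{-1/2}|\cdot|$ for the empirical norm, $\mathrm{dist}_n$ for the corresponding distance, and $D=d-1$.

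For an integer $\beta\ge1$ and $1\le p\le\infty$, let $W_p^\beta(L)$ be the Sobolev class of functions on $[0,1]$ with $\|f^{(\beta)}\|_p\le L$. Thus $W^1_\infty(L)$ is the Lipschitz class. The null hypothesis is $F\in\mathcal G$, where
$$\mathcal G=\Bigl\{a+bx_1+\sum_{m=2}^df_m(x_m):\ a,b\in\mathbb R,\ f_m\in W_p^\beta(L)\Bigr\}\subset\mathbb R^n.\tag{4}$$
Some bound $L$ is necessary. Without it, $\mathcal G=\mathbb R^n$ as soon as one nuisance covariate has no ties.

The alternatives are $F=f_1+g$ with $g\in\mathcal G$. Since $\mathcal G$ is convex and symmetric, the distance between the sets $f_1+\mathcal G$ and $\mathcal G$ is
$$\Delta(f_1)=\mathrm{dist}_n(f_1,2\mathcal G).\tag{5}$$
We call it the *identifiable distance* of $f_1$ from linearity. It is dictated by the problem. If $f_1$ is specified in advance, the largest power that a level $\alpha$ test can guarantee on $f_1+\mathcal G$ is exactly
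$$\Phi\{\sqrt n\,\Delta(f_1)/\sigma-\Phi^{-1}(1-\alpha)\},$$
where $\Phi$ is the standard normal distribution function. The Neyman–Pearson lemma gives this bound and a separating hyperplane attains it, cf. Burnashev (1979).

Smoothness of $f_1$ is described by the Hölder ball $\mathcal H^s(R)$. Its members have derivatives of orders $0,\dots,k=\lceil s\rceil-1$ bounded by $R$, and the last of these is $(s-k)$-Hölder with constant $R$.

## 2. TESTING PROCEDURE

In this section $p=2$. By Taylor's formula, $f_m$ is a polynomial of degree below $\beta$ plus a linear image of $f_m^{(\beta)}$ that is bounded by $L$ in absolute value. Hence
$$\mathcal G=\mathcal L+\sum_{m=2}^d\{A_mu:|u|\le1\},\qquad\|A_m\|\le L\sqrt n,\tag{6}$$
for a known subspace $\mathcal L$ and known matrices $A_m$. Here $\|\cdot\|$ is the operator norm.

### 2.1 Level test statistic

HSS remove the nuisance components by projection. Under concurvity this removes $f_1$ as well, so we penalize them instead.

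Fix an integer $s_0\ge1$. For $0\le j\le j_n=\lceil\log_2n\rceil$, let $V_j$ be the space of functions of $x_1$ that are polynomials of degree below $s_0$ on each of $2^j$ equal intervals. Put $N_j=\dim V_j\le s_02^j$. The choice $s_0=1$ gives the Haar spaces.

For positive penalties $\lambda=(\lambda_2,\dots,\lambda_d)$ and a subspace $V$, define
$$\mathrm{RSS}_\lambda(y;V)=\min_{v\in V,\ l\in\mathcal L,\ u_2,\dots,u_d}\Bigl\{\Bigl|y-v-l-\sum_mA_mu_m\Bigr|^2+\sum_m\lambda_m|u_m|^2\Bigr\}.$$
The gain from admitting $V_j$ is a quadratic form,
$$S_{j,\lambda}=\mathrm{RSS}_\lambda(Y;\{0\})-\mathrm{RSS}_\lambda(Y;V_j)=Y^\top H_{j,\lambda}Y.$$
Under the null hypothesis the noise contributes $\sigma^2\operatorname{tr}H_{j,\lambda}$ to its mean, and the nuisance contributes at most $\bar\lambda=\sum_m\lambda_m$.

The best penalties depend on the alternative, so we search over the grid
$$\Lambda=\{\eta,2\eta,\dots,Q\eta\}^D,\qquad\eta=\sigma^2/D,\qquad Q=\lceil3nD(1+L/\sigma)\rceil.$$
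The level statistic is
$$T_j=\sigma^{-2}\max_{\lambda\in\Lambda}\bigl\{S_{j,\lambda}-\sigma^2\operatorname{tr}H_{j,\lambda}-\bar\lambda\bigr\}.\tag{7}$$
For fixed $d$, $L$ and $\sigma$ the size of the grid is polynomial in $n$.

### 2.2 A multiscale test and its critical level

Let $\alpha_n=\alpha/(j_n+1)$, and let $q_j$ be the $(1-\alpha_n/2)$-quantile of
$$Z_j=\max_{\lambda\in\Lambda}\bigl(\zeta^\top H_{j,\lambda}\zeta-\operatorname{tr}H_{j,\lambda}\bigr).$$
The law of $Z_j$ contains no unknowns and can be simulated. Put $t_j=q_j+4\log(2Q^D/\alpha_n)$. The test is
$$\phi^*=\mathbf 1\Bigl(\max_{0\le j\le j_n}(T_j-t_j)>0\Bigr).\tag{8}$$

## 3. MAIN RESULTS

We first bound the two error probabilities of $\phi^*$. We then determine the best possible rate for other nuisance classes.

### 3.1 Assumptions

The properties of $\phi^*$ require one condition, which does not restrict the design.

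**Condition (H)** *The null set $\mathcal G$ has the form (6).*

Besides $L_2$-Sobolev balls of possibly different orders, this covers balls of reproducing kernel Hilbert spaces with bounded kernels. Unrestricted effects of discrete covariates can be placed in $\mathcal L$. So can any polynomial hypothesis on $f_1$, including constancy.

### 3.2 Properties of the test

**Theorem 1.** *Under (H), for every $n$, every design and every $F\in\mathcal G$,*
$$\boldsymbol P_F(\phi^*=1)\le\alpha.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (H), let $\alpha'\in(0,1)$, and put $\ell=\log Q$ and $x=\log\{1/(\alpha\alpha')\}$. Let $j\le j_n$ and $0<\rho\le\sigma$ satisfy*
$$n\rho^2\ge C\sigma^2\Bigl\{\sqrt{N_j(D\log\ell+x)}+D\ell+x\Bigr\}.\tag{9}$$
*If $\mathrm{dist}_n(f_1,V_j)\le\rho$ and $\Delta(f_1)\ge4\rho$, then $\boldsymbol P_{f_1+g}(\phi^*=0)\le\alpha'$ for every $g\in\mathcal G$.*

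**Corollary 1.** *Assume (H), and fix $d,L,R,\sigma,\alpha,s_0$ and $s\in(1/4,s_0]$. There are $C'$ and $n_0$, not depending on the design, such that for $n\ge n_0$*
$$\boldsymbol P_{f_1+g}(\phi^*=0)\le1/\log n$$
*whenever $g\in\mathcal G$, $f_1\in\mathcal H^s(R)$ and $\Delta(f_1)\ge C'r_n$.*

The test does not use $s$ or $R$. The size of the nuisance classes enters (9) only through a logarithm, and their smoothness does not enter at all.

*Remark 3.1.* Suppose a subspace $U$ approximates every member of $\mathcal G$ within $\varepsilon$. Then $\Delta(f_1)\ge\mathrm{dist}_n(f_1,U)-2\varepsilon$. If $\varepsilon=O(r_n)$, any angle condition between $f_1$ and $U$ therefore turns Corollary 1 into a statement about the ordinary distance from linearity. Section 4 shows that such a condition is not necessary for that conclusion.

### 3.3 The least favorable design

We return to the classes (4) with arbitrary $p$. Fix $\alpha\in(0,1/2)$ and $L,R,\sigma>0$. For a design $X$, let $\rho_n(X)$ be the infimum of those $\rho$ for which some test has level $\alpha$ on $\mathcal G$ and power at least $1-\alpha$ on
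$$\{f_1+g:\ f_1\in\mathcal H^s(R),\ g\in\mathcal G,\ \Delta(f_1)\ge\rho\}.$$
The test may depend on the design and on all the constants. Put $\rho_n^*=\sup_X\rho_n(X)$.

**Theorem 3.** *Fix $s>1/4$, an integer $\beta\ge1$ and $1\le p\le\infty$, and let $\bar s=\max(s,\beta)$. Let $d\ge3$ be fixed, or let $d=2$ and $p\notin\{4,6,8,\dots\}$. Then $\rho_n^*=n^{-\kappa+o(1)}$, where*
$$\kappa=\begin{cases}\dfrac{2s}{4s+1},&p=2,\\[2ex]\min\Bigl\{\dfrac{2s}{4s+1},\ \dfrac{\bar s}{2\bar s+1}\Bigr\},&p\ne2.\end{cases}$$
*In particular, the oracle exponent is attainable on all designs if and only if $p=2$ or $\beta\ge2s$.*

*Remark 3.2.* The designs that force the exponent $\bar s/(2\bar s+1)$ are lattices. Each covariate is equispaced and takes each value at most twice. If $p$ is not an even integer, in particular if $p=\infty$, the lower bound persists when $2\mathcal G$ in (5) is replaced by $\gamma\mathcal G$ for any fixed $\gamma\ge2$.

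*Remark 3.3.* Since $W^1_\infty(L)\subset W^1_2(L)$, the test $\phi^*$ remains valid for Lipschitz components. The Lipschitz bound makes more alternatives identifiable, and the slower rate in Theorem 3 is due to these. The theorem does not contradict HSS, whose design condition excludes our lattices.

The next result shows that the factor $\sqrt D$ in (9) is sharp up to $n^{o(1)}$.

**Theorem 4.** *Let $p=2$, let $\beta\ge1$ be an integer, $s\ge\beta$, and $d=\lceil n^\delta\rceil$ with $\delta>0$. Then $\rho_n^*=n^{-\kappa+o(1)}$ with*
$$\kappa=\max\Bigl\{\frac{(2-\delta)s}{4s+1},\ \frac{s}{2s+1}\Bigr\}.$$

### 3.4 Extensions

**3.4.1 A joint bound.** A constraint $\sum_{m\ge2}\|f_m^{(\beta)}\|_2^2\le L^2$ defines a single ellipsoid. Theorems 1 and 2 then apply with $D=1$ and with $L\sqrt d$ in place of $L$. The rate (2) is thus retained for polynomially many covariates, and the grid is one-dimensional.

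**3.4.2 Unknown variance.** Consider (4) with $p=2$ and fixed $d$, and let $\sigma$ lie in a known interval $[\sigma_0,\sigma_1]$ with $\sigma_0>0$. Take $\eta=\sigma_0^2/D$ and $Q=\lceil3nD(1+L\sigma_1/\sigma_0^2)\rceil$. This is allowed because the proofs only need $D\eta\le\sigma^2$ and $(Q-1)\eta\ge3nL\sigma/2$.

For large $n$, let $U$ be spanned by $\mathcal L$ and by the step functions on $\lfloor n/(3d)\rfloor$ equal intervals in each covariate. Let $\hat\sigma^2$ be the residual sum of squares from $U$, divided by the $\alpha$-quantile of $\chi^2_{n-\dim U}$. Use it for $\sigma^2$ in (7).

For every $F$ we have $\hat\sigma\ge\sigma$ with probability at least $1-\alpha$, so the level is at most $2\alpha$. Under the alternatives of Corollary 1, $\mathrm{dist}_n^2(F,U)=O(n^{-1/2})$, and hence $\hat\sigma^2=\sigma^2+O_P(n^{-1/2})$. Since $N_j\le n$, the threshold moves by $O_P(\sqrt{N_j})+o_P(t_j)$. The power therefore still tends to one at the rate (2).

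**3.4.3 An open case.** For $d=2$ and $p\in\{4,6,\dots\}$ the upper bound of Theorem 3 holds, but we do not know the exact exponent.

## 4. AN EXAMPLE

Let $d=2$, $p=2$ and $\beta=1$. For a divisor $K$ of $n$, take $X_{i,2}=(i-1)/n$ and $X_{i,1}=\{KX_{i,2}\}$, where braces denote the fractional part. One may think of $x_2$ as time over $K$ years and of $x_1$ as the season. Every function of $x_1$ is a function of $x_2$, so the concurvity is exact.

A function in $W_2^1(L)$ is within $L/K$, in the norm $\|\cdot\|_n$, of a function that is constant in each year. Within each year $x_1$ runs through the same values. Hence
$$\Delta(f_1)\ge\inf_{a,b}\|f_1-a-bx_1\|_n-2L/K.$$
Let $s\ge1$ and $K\asymp n^{2s/(4s+1)}$. Corollary 1 then gives the oracle rate in the ordinary distance from linearity.

Compare this with projecting out the linear functions of $x_1$ and the step functions of $x_2$ on of order $n$ equal intervals, as in HSS. After a linear function has been subtracted to make $f_1(0)=f_1(1)$, the function $f_1(\{Kx_2\})$ has Lipschitz constant $O(K)$. What survives the projection has norm $O(K/n)=o(n^{-1/2})$. A test based on these residuals has asymptotically trivial power, even against a fixed nonlinear $f_1$.

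## 5. PROOFS

Constants $c,C>0$ may change from line to line. They are absolute in the proofs of Theorems 1 and 2. Afterwards they may depend on the fixed parameters, but never on $n$ or the design.

### 5.1 Some properties of the penalized fit

The statistics and $\Delta$ do not change if $Y$, $V_j$ and the columns of $A_m$ are projected on $\mathcal L^\perp$. In Sections 5.1–5.3 we work in $\mathcal L^\perp$ and so take $\mathcal L=\{0\}$.

Fix $j$ and $\lambda$. Write $H=H_{j,\lambda}$ and
$$M=\Bigl(I+\sum_m\lambda_m^{-1}A_mA_m^\top\Bigr)^{-1}.$$
Minimizing over the $u_m$ gives $\mathrm{RSS}_\lambda(y;V)=\min_{v\in V}(y-v)^\top M(y-v)$. Thus $H=M^{1/2}PM^{1/2}$, where $P$ is the orthogonal projector on $M^{1/2}V_j$. In particular,
$$0\preceq H\preceq M\preceq I,\qquad\operatorname{rank}H\le N_j,\qquad HM^{-1}H=H,\qquad Hv=Mv\ \ (v\in V_j).$$

**Lemma 1.** *Let $g\in\mathcal G$ and $v\in V_j$.*

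*(a) $g^\top Hg-\bar\lambda\le-\frac12|Hg|^2$.*

*(b) If $F=v+e+g$, then*
$$F^\top HF-\bar\lambda\ge\tfrac12(v^\top Mv-4\bar\lambda)+\tfrac13|HF|^2-2|e|^2.$$

*(c) If $\Delta(v)\ge3\rho$ and $0<\rho\le\sigma$, then $v^\top Mv-4\bar\lambda\ge9n\rho^2-4\sigma^2$ for some $\lambda\in\Lambda$.*

The terms $|Hg|^2$ and $|HF|^2$ will absorb the part of $S_{j,\lambda}$ that is linear in the noise, however large the nuisance is.

*Proof.* (a) Since $0\preceq M-H\preceq I$,
$$\tfrac12|Hg|^2\le|Mg|^2+|(M-H)g|^2\le|Mg|^2+g^\top(M-H)g.$$
It remains to show $g^\top(M+M^2)g\le\bar\lambda$. Let $\tilde A=(\lambda_2^{-1/2}A_2,\dots,\lambda_d^{-1/2}A_d)$. Then $M=(I+\tilde A\tilde A^\top)^{-1}$ and $g=\tilde Au$ with $|u|^2\le\bar\lambda$. The eigenvalues of $\tilde A^\top(M+M^2)\tilde A$ have the form $k/(1+k)+k/(1+k)^2$ with $k\ge0$, and these are at most one.

(b) Put $w=Mv/2$, so that $HM^{-1}w=w$ and
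$$w^\top M^{-1}w=\tfrac14v^\top Mv=|w|^2+\sum_m\lambda_m^{-1}|A_m^\top w|^2.$$
Expanding $(HF-w)^\top M^{-1}(HF-w)$ and using $M^{-1}\succeq I$ gives
$$F^\top HF\ge2\langle w,F\rangle-\tfrac14v^\top Mv+|HF-w|^2.$$
We have $2\langle w,v\rangle=v^\top Mv$ and $2\langle w,e\rangle\ge-\frac12|w|^2-2|e|^2$. Also
$$2\langle w,g\rangle\ge-2\sum_m|A_m^\top w|\ge-\bar\lambda-\sum_m\lambda_m^{-1}|A_m^\top w|^2=-\bar\lambda-\tfrac14v^\top Mv+|w|^2.$$
Add these bounds and use $\frac12|w|^2+|HF-w|^2\ge\frac13|HF|^2$.

(c) Let $a=3\rho\sqrt n$. Projecting $v$ on $2\mathcal G$ yields a unit vector $\omega$ with $\langle\omega,v\rangle\ge a+2\Sigma$, where $\Sigma=\sum_m|A_m^\top\omega|$. Let $\lambda_m$ be the least positive multiple of $\eta$ that is at least $a|A_m^\top\omega|/2$. This bound is at most $3nL\sigma/2$, so $\lambda\in\Lambda$. Moreover $4\bar\lambda\le2a\Sigma+4\sigma^2$, while
$$v^\top Mv\ge2a\langle\omega,v\rangle-a^2\omega^\top M^{-1}\omega\ge2a(a+2\Sigma)-a^2-2a\Sigma=a^2+2a\Sigma.\qquad∎$$

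### 5.2 Proof of Theorem 1

Let $Y=g+\sigma\zeta$. Write $\langle Hg,\zeta\rangle=|Hg|\,\xi_\lambda$ with $\xi_\lambda$ standard normal. By Lemma 1(a),
$$g^\top Hg-\bar\lambda+2\sigma\langle Hg,\zeta\rangle\le-\tfrac12|Hg|^2+2\sigma|Hg|\,\xi_\lambda\le2\sigma^2(\xi_\lambda)_+^2.$$
Hence $T_j\le Z_j+2\max_\lambda(\xi_\lambda)_+^2$. The first term exceeds $q_j$ with probability at most $\alpha_n/2$. By a union bound, the second exceeds $4\log(2Q^D/\alpha_n)$ with probability at most $\alpha_n/2$. Summing over $j$ proves the theorem. ∎

### 5.3 Proof of Theorem 2 and Corollary 1

For a symmetric matrix $B$ with Frobenius norm $\|B\|_F$ and $y>0$,
$$\boldsymbol P\bigl(\zeta^\top B\zeta-\operatorname{tr}B>2\|B\|_F\sqrt y+2\|B\|y\bigr)\le e^{-y}.\tag{10}$$
This is the bound of Laurent and Massart (2000). It holds for eigenvalues of either sign, since $\log\boldsymbol Ee^{t(\zeta_1^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$.

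**Lemma 2.** $t_j\le C\{\sqrt{N_j(D\log\ell+x)}+D\ell+x\}$.

*Proof.* Note that $\ell\ge\log6$. Split the range $[0,\ell]$ of each $\log(\lambda_m/\eta)$ into at most $\ell^2+1$ intervals of length at most $1/\ell$. Choose one grid point in each resulting box that contains any, and let $\lambda'$ be the point chosen in the box of $\lambda$.

The form $\mathrm{RSS}_\lambda(y;V)$ is at most $|y|^2$ and is nondecreasing in $\lambda$. It grows by at most a factor $t$ when $\lambda$ is multiplied by $t\ge1$. Therefore
$$\|H_{j,\lambda}-H_{j,\lambda'}\|\le2(e^{1/\ell}-1)\le4/\ell,$$
and this difference has rank at most $2N_j$.

Put $y_0=\log(4/\alpha_n)$, so that $y_0\le x+C\log\ell$. Apply (10) to the matrices $H_{j,\lambda'}$ with $y_1=D\log(\ell^2+1)+y_0$, and to the $Q^D$ differences with $y_2=D\ell+y_0$. A union bound gives
$$q_j\le2\sqrt{N_jy_1}+2y_1+8\ell^{-1}\bigl(\sqrt{2N_jy_2}+y_2\bigr),$$
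and the lemma follows. ∎

Write $f_1=v+e$ with $v\in V_j$ and $|e|^2\le n\rho^2$. Then $\Delta(v)\ge3\rho$, and we take $\lambda$ from Lemma 1(c). For $F=f_1+g$ write $\langle HF,\zeta\rangle=|HF|\,\xi$ with $\xi$ standard normal. Since $\frac13|HF|^2+2\sigma|HF|\xi\ge-3\sigma^2\xi_-^2$, Lemma 1(b) yields
$$T_j\ge\tfrac52n\rho^2/\sigma^2-2-3\xi_-^2+(\zeta^\top H\zeta-\operatorname{tr}H).$$
Let $y=\log(2/\alpha')$ and apply (10) to $-H$. With probability at least $1-\alpha'$, the last two terms sum to at least $-8y-2\sqrt{N_jy}$. On that event (9) and Lemma 2 give $T_j>t_j$, which proves Theorem 2.

For the corollary, take $\alpha'=1/\log n$, $2^j\asymp r_n^{-1/s}$, and $\rho$ a large multiple of $r_n$. Then $j\le j_n$ for large $n$ because $s>1/4$. Taylor's formula gives $\mathrm{dist}_n(f_1,V_j)\le R2^{-js}$ on every design, and (9) holds because $\ell\asymp\log n$. ∎

### 5.4 Upper bounds in Theorems 3 and 4

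We use two entropy bounds.

- The ball $\mathcal H^s(R)$ has a uniform $\rho$-net of log-cardinality at most $C\rho^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- Modulo polynomials of degree below $\beta$, the class $W_p^\beta(L)$ has a $\rho$-net in $\|\cdot\|_n$ of log-cardinality at most $C\rho^{-1/\beta}$ on every design. For $\beta>1/p$ this holds in the uniform norm (Birman and Solomjak, 1967). For $\beta=p=1$ it follows from the bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5).

*First bound: $\rho_n^*\le Cn^{-s/(2s+1)}$, uniformly in $p$ and $d$.* Let $\mathcal N$ be a $\rho$-net of $\mathcal H^s(R)$. For each $v\in\mathcal N$ with $\Delta(v)\ge3\rho$, choose a unit vector $\omega_v$ such that
$$\langle\omega_v,v\rangle\ge3\rho\sqrt n+2h_v,\qquad h_v=\sup_{g\in\mathcal G}\langle\omega_v,g\rangle.$$
Reject if $\langle\omega_v,Y\rangle>h_v+\rho\sqrt n$ for some such $v$. Under the null hypothesis each mean is at most $h_v$. If $\Delta(f_1)\ge4\rho$, the mean at the nearest net point is at least $h_v+2\rho\sqrt n$. Both error probabilities are thus at most $|\mathcal N|e^{-n\rho^2/(2\sigma^2)}$, which is below $\alpha$ for $\rho=Cn^{-s/(2s+1)}$.

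*Second bound: $\rho_n^*\le C\max\{n^{-2s/(4s+1)},n^{-\beta/(2\beta+1)}\}$ for fixed $d$.* Here we cover the null set, as Gayraud and Pouet (2005) do. Project out the polynomial part of $\mathcal G$, and let $\mathcal N\subset\mathcal G$ be a $\rho$-net. Let $\Pi$ be the projector on a space of dimension $N\le C\rho^{-1/s}$ that approximates $\mathcal H^s(R)$ within $\rho$. Put $\varepsilon=\rho\sqrt n$ and
$$T=\min_{g\in\mathcal N}|Y-g|^2-\min_{g\in\mathcal N}|(I-\Pi)(Y-g)|^2-\sigma^2N.$$
Let $\rho$ be a large multiple of the stated maximum, so that $\varepsilon^2$ is a large multiple of $\sigma^2(\sqrt N+\log|\mathcal N|)$. With probability at least $1-\alpha$ we then have $\sigma^2\bigl||\Pi\zeta|^2-N\bigr|\le\varepsilon^2$, and $\sigma|\langle\zeta,y\rangle|\le\varepsilon|y|$ for all $y=F-g$ and $y=(I-\Pi)(F-g)$ with $g\in\mathcal N$.

On this event the second minimum, less $\sigma^2|(I-\Pi)\zeta|^2$, lies in $[-\varepsilon^2,8\varepsilon^2]$. The first minimum, less $\sigma^2|\zeta|^2$, is at most $3\varepsilon^2$ under the null hypothesis and at least $15\varepsilon^2$ if $\Delta(f_1)\ge5\rho$. So $T\le5\varepsilon^2$ in the first case and $T\ge6\varepsilon^2$ in the second.

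These two bounds and Corollary 1 give the upper bounds in Theorem 3. For Theorem 4 with $\delta\ge1/(2s+1)$, use the first bound. For smaller $\delta$, use Theorem 2 with $s_0\ge s$, $2^j\asymp(n^2/d)^{1/(4s+1)}$ and $\rho=C2^{-js}\sqrt{\log n}$. Condition (9) holds because $d\le C2^j$. ∎

### 5.5 Designs on a curve

Let $N$ be even and $K$ odd, put $h=1/(NK)$, and suppose $nh\to\infty$. On $\mathbb R^N$ we use the normalized norms $\|\theta\|_{(p)}=(N^{-1}\sum_k|\theta_k|^p)^{1/p}$, the normalized inner product $\langle\cdot,\cdot\rangle_N$, and the distance $\mathrm{dist}_{(1)}$ given by $\|\cdot\|_{(1)}$.

Take a smooth $\psi_0$ with compact support in $(0,1/2)$. Let $\psi(x)=\psi_0(x)-\psi_0(x-1/2)$, scaled so that $\|\psi^{(\beta)}\|_p=1$. Define
$$f_\theta(x)=\sum_{k=0}^{N-1}\theta_k\psi(Nx-k),\qquad\text{so that }f_\theta\in\mathcal H^s(CN^s\|\theta\|_{(\infty)}).$$

Put $z_i=(i-1)/n$ and $X_{i,1}=\{Kz_i\}$. Give the cell $[lh,(l+1)h)$ the label $k=l\bmod N$. On this cell $f_\theta(\{Kz\})=\theta_k\psi(z/h-l)$. Since $K$ is odd, shifting $z$ by $1/2$ shifts the label by $N/2$ modulo $N$.

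Each nuisance covariate is of one of two types and comes with a set $\mathcal B_m\subset\mathbb R^N$.

- *Type I, with a set $S$ of labels.* Here $X_{i,m}=z_i$ if the label of $z_i$ is in $S$, and $X_{i,m}=0$ otherwise. The set $\mathcal B_m$ consists of the $u$ supported on $S$ with $\|u\|_{(p)}\le Lh^\beta$.
- *Type II.* Here $X_{i,m}=\{2z_i\}$. Call $u$ *paired* if $u_k=u_{k+N/2}$ for all $k<N/2$. The set $\mathcal B_m$ consists of the paired $u$ with $\|u\|_{(p)}\le2^\beta Lh^\beta$.

Put $\mathcal B=\sum_m\mathcal B_m$ and $\tau=\sum_m\max_{u\in\mathcal B_m}\|u\|_{(1)}$.

**Lemma 3.** *(a) If $\theta\in\mathcal B$, then $f_\theta(x_1)\in\mathcal G$.*

*(b) There is a constant $c_0$, equal to $1$ if $p$ is an even integer, such that for $\gamma\ge2$ and large $n$*
$$\mathrm{dist}_{(1)}(\theta,c_0\gamma\mathcal B)\le C\,\mathrm{dist}_n(f_\theta,\gamma\mathcal G)+C(nh)^{-\beta}(\|\theta\|_{(\infty)}+\gamma\tau).$$

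*Proof.* (a) For $u\in\mathcal B_m$, take $f_m(x)=f_u(\{Kx\})$ for type I and $f_m(x)=f_u(\{Kx/2\})$ for type II. Then $f_m\in W_p^\beta(L)$ and $f_m(X_{i,m})=f_u(X_{i,1})$.

(b) Let $\chi=(\psi^{(\beta)})^{p-1}$ if $p$ is an even integer, and $\chi=\psi^{(\beta)}/\|\psi^{(\beta)}\|_2^2$ otherwise. Then $\int\chi=0$ and $\int\chi\psi^{(\beta)}=1$. Put $c_0=\|\chi\|_{p'}$, where $p'$ is conjugate to $p$. For a function $G$ on $[0,1)$, define $\mathcal EG\in\mathbb R^N$ by
$$(\mathcal EG)_k=\frac{(-1)^\beta}{K}\sum_{l\equiv k\ (\mathrm{mod}\ N)}\int_0^1\chi^{(\beta)}(x)\,G((l+x)h)\,dx.$$

Integration by parts shows that $\mathcal E$ maps $f_\theta(\{Kz\})$ to $\theta$. It also shows that $\mathcal E$ annihilates cellwise polynomials of degree at most $\beta$, among them $a+b\{Kz\}$. With derivatives taken cellwise, the inequalities of Hölder and Jensen give
$$\|\mathcal EG\|_{(p)}\le c_0h^\beta\|G^{(\beta)}\|_p.$$

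Let $G_m$ be a component $f_m\in W_p^\beta(\gamma L)$, regarded as a function of $z$. For type I it is constant on the cells with labels outside $S$. For type II it has period $1/2$. In both cases
$$\mathcal EG_m\in c_0\gamma\mathcal B_m,\qquad\|G_m^{(\beta)}\|_1\le\gamma h^{-\beta}\max_{u\in\mathcal B_m}\|u\|_{(1)}.$$
So for $e(z)=f_\theta(\{Kz\})-a-b\{Kz\}-\sum_mG_m(z)$, the left side of (b) is at most $\|\mathcal Ee\|_{(1)}$.

Let $\tilde e$ interpolate $e$ by a polynomial of degree $\beta$ on each successive stretch of $\beta+1$ design points. Since $nh\to\infty$ and $\chi$ has compact support in $(0,1)$, every stretch that affects $\mathcal E$ lies inside one cell. We have $\|\mathcal E\tilde e\|_{(1)}\le C\|e\|_n$.

On such a stretch the interpolation reproduces the term $a+b\{Kz\}$. For the other terms, the $L_1$-error is at most $Cn^{-\beta}$ times the $L_1$-norm of the $\beta$-th derivative there. Hence
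$$\|\mathcal E(e-\tilde e)\|_{(1)}\le C(nh)^{-\beta}(\|\theta\|_{(\infty)}+\gamma\tau).$$
Taking the infimum over $a$, $b$ and the $f_m$ completes the proof. ∎

We use three configurations, and write $\mathcal B=\tau\mathcal B^\circ$.

**A.** *$p$ is not an even integer; $p=\infty$ is allowed.* All covariates are of type I with all labels. Then $\tau=DLh^\beta$, and $\mathcal B^\circ$ is the unit ball of $\|\cdot\|_{(p)}$.

**B.** *$p\in\{4,6,\dots\}$ and $d\ge3$.* One covariate is of type II and the others are as in A. Then $\tau=(d-2+2^\beta)Lh^\beta$ and, for fixed $L_1,L_2>0$,
$$\mathcal B^\circ=\{v+u:\ \|v\|_{(p)}\le L_1,\ \|u\|_{(p)}\le L_2,\ u\text{ paired}\}.$$

**C.** *$p=2$ and $D\to\infty$.* The labels are split into $D$ equal groups, with one covariate of type I for each group. Then $\tau=\sqrt DLh^\beta$, and $\mathcal B^\circ$ consists of the vectors whose mean square in every group is at most one.

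### 5.6 Priors with matching moments

We split the coordinates of $\vartheta\in\mathbb R^N$ into blocks of equal size $k_0$, and consider priors under which the blocks are independent and identically distributed. Call two such priors *$q$-matched* in either of the following cases:

- $k_0\le2$, and the two block laws are fixed, are compactly supported and have the same moments of total degree at most $q$;
- each block is a scalar $a$ times a vector of independent random signs, and the two laws of $a$ are fixed, are compactly supported and have the same first $q$ moments.

**Lemma 4.** *Fix $q\ge1$ and $\gamma\ge2$, with $\gamma=2$ in configuration B. In each configuration there are $q$-matched priors, with $k_0\le2$ in A and B and $k_0=N/D$ in C, for which the following holds with probability tending to one as $N\to\infty$. Under the first prior, $\vartheta\in\mathcal B^\circ$. Under the second, there is $b\in\mathcal B^\circ$ with $\|b\|_{(\infty)}\le C$ and*
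$$\mathrm{dist}_{(1)}(\vartheta+b,\ c_0\gamma\mathcal B^\circ)\ge c.$$

*Proof. Configuration A with $p<\infty$.* Let $\Gamma=(c_0\gamma)^p$. For $y\in\mathbb R^q$, let $\Psi(y)$ be the maximum of
$$\int|x|^p\,d\nu_1-\Gamma\int|x|^p\,d\nu_0$$
over laws on $[-1,1]$ whose vectors of first $q$ moments differ by $y$. The function $\Psi$ is concave and finite near zero, so it has a supergradient at zero.

Suppose $\Psi(0)\le0$. Apply the supergradient inequality to the pairs of point masses $(\delta_0,\delta_x)$ and $(\delta_x,\delta_0)$. This gives a polynomial $P$ with $|x|^p\le P(x)\le\Gamma|x|^p$ on $[-1,1]$, which forces $p$ to be an even integer. Hence $\Psi(0)>0$.

After a common rescaling we obtain laws with equal first $q$ moments such that $\int|x|^pd\nu_0<1$ and $\int|x|^pd\nu_1>\Gamma$. Draw the coordinates independently from these laws and take $b=0$. By convexity, every $u\in c_0\gamma\mathcal B^\circ$ satisfies
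$$\Gamma\ge\|u\|_{(p)}^p\ge\|\vartheta\|_{(p)}^p-C\|\vartheta-u\|_{(1)}.$$
Both assertions now follow from the law of large numbers.

*Configuration A with $p=\infty$, and configuration C.* The blocks are single coordinates in the first case and the groups in the second. Each block is $a$ times random signs. Under the first prior $a$ is uniform on $[0,1]$, so $\vartheta\in\mathcal B^\circ$.

Put $a_*=c_0\gamma+1$. Let $\pi$ be the polynomial of degree at most $q$ with $\int_0^1x^k\pi(x)dx=a_*^k$ for $0\le k\le q$. Under the second prior, $a$ has density $1-\varepsilon_0\pi$ on $[0,1]$ and an atom of mass $\varepsilon_0$ at $a_*$, for a small fixed $\varepsilon_0>0$. The moments agree.

Every member of $c_0\gamma\mathcal B^\circ$ has mean absolute value at most $c_0\gamma$ in each block. With $b=0$, the distance is therefore at least the fraction of blocks with $a=a_*$. This fraction tends to $\varepsilon_0$.

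*Configuration B.* The blocks are the pairs $(\vartheta_k,\vartheta_{k+N/2})$. For $y\in\mathbb R^2$ and $c_1>0$, define
$$\varphi(y)=\min_{u\in\mathbb R}\bigl\{c_1u^p+\tfrac12(y_1-u)^p+\tfrac12(y_2-u)^p\bigr\}.$$
Let $u=u(y)$ be the minimizer and $v_i=y_i-u$. The function $\varphi$ is convex and homogeneous of degree $p$, and
$$c_1u^{p-1}=\tfrac12(v_1^{p-1}+v_2^{p-1}),\qquad\nabla\varphi=\tfrac p2(v_1^{p-1},v_2^{p-1}).\tag{11}$$

We first show that $\varphi$ is not a polynomial, although $p$ is even. Take $y=(x+1,x-1)$ and write $u=x-t$. Then (11) reads
$$c_1(x-t)^{p-1}=\tfrac12\{(t+1)^{p-1}+(t-1)^{p-1}\}.\tag{12}$$
The right side is an odd polynomial with nonnegative coefficients and linear term $(p-1)t$. So $t$ and $x-t$ have the same sign, and $|t|\le c_1|x|^{p-1}$. Because $p>2$,
$$\frac{d}{dx}\varphi(x+1,x-1)=pc_1(x-t)^{p-1}=pc_1x^{p-1}(1+o(1)),\qquad x\to0.$$
If $\varphi$ were a polynomial, the left side would be a polynomial of degree at most $p-1$, and hence equal to $pc_1x^{p-1}$. Then $t\equiv0$, which contradicts (12). By homogeneity, $\varphi$ is not a polynomial on $[-1,1]^2$ either.

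Choose $c_1<(L_1/L_2)^{p-1}$. The function
$$u^p/L_2^p-(v_1^p+v_2^p)/(2L_1^p)$$
is then positive at $y=(1,1)$ and negative at $y=(1,-1)$. It therefore has mean zero under some strictly positive continuous density $\pi_0$ on $[-1,1]^2$.

Let $P$ be the $L_2([-1,1]^2)$-projection of $\varphi$ on the polynomials of degree at most $q$, and put $\pi_1=\pi_0+\varepsilon_0(\varphi-P)$. For small $\varepsilon_0>0$ this is a positive density. It has the same moments as $\pi_0$ up to degree $q$, and it gives $\varphi$ a strictly larger mean. After a common rescaling,
$$\boldsymbol E_0\tfrac12(v_1^p+v_2^p)<L_1^p,\qquad\boldsymbol E_0u^p<L_2^p,\qquad\boldsymbol E_1\varphi>\varphi_*:=L_1^p+c_1L_2^p.$$

Decompose $\vartheta=\mathbf v+\mathbf u$ pair by pair, with $\mathbf u$ paired. Under the first prior, the law of large numbers gives $\vartheta\in\mathcal B^\circ$. Under the second, put
$$b=L_1\frac{\mathbf v}{\|\mathbf v\|_{(p)}}+L_2\frac{\mathbf u}{\|\mathbf u\|_{(p)}},\qquad\omega=(\mathbf v_k^{p-1})_k.$$
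Both vectors have bounded coordinates, since the two norms converge to positive limits. By (11) and Hölder's inequality, $b$ maximizes $\langle\omega,\cdot\rangle_N$ on $\mathcal B^\circ$.

Let $\bar\varphi$ denote the average of $\varphi$ over the pairs, so that $\bar\varphi\le\varphi_*$ on $\mathcal B^\circ$. For every $b'\in2\mathcal B^\circ$, convexity and (11) give
$$\langle\omega,\vartheta+b-b'\rangle_N\ge\langle\omega,\vartheta-b\rangle_N\ge\{\bar\varphi(\vartheta)-\varphi_*\}/p.$$
The right side converges to a positive constant. Since $\omega$ is bounded and $c_0=1$, the assertion follows. ∎

### 5.7 Lower bounds in Theorems 3 and 4

The vectors $\psi_k=(\psi(NX_{i,1}-k))_i$ have disjoint supports, and $|\psi_k|^2\le CK(nh+1)\le Cn/N$.

*The oracle bound.* We repeat Ingster's argument. Take $K=1$, $N\asymp n^{2/(4s+1)}$, and all covariates of type I with $S$ empty. Then $\mathcal B=\{0\}$, and $nh\to\infty$ because $s>1/4$. Let $\theta_k=\pm c_2N^{-s}$ with independent random signs.

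For small $c_2$ we have $f_\theta\in\mathcal H^s(R)$, and Lemma 3(b) gives $\Delta(f_\theta)\ge cc_2N^{-s}$. The $\chi^2$-divergence of the mixture from $\boldsymbol P_0$ is
$$\prod_k\cosh(\theta_k^2|\psi_k|^2/\sigma^2)-1\le e^{Cc_2^4}-1,$$
which can be made arbitrarily small. Thus $\rho_n^*\ge cn^{-2s/(4s+1)}$ for every $p$.

*Choice of parameters.* Fix $\varepsilon\in(0,1/2)$. For Theorem 3 with $p\ne2$, use configuration A or B with
$$N\asymp n^{1/(2\bar s+1)},\qquad K\asymp N^{\bar s/\beta-1}n^\varepsilon.$$
Only boundedly many primes of this size divide $n$. We may therefore take $K$ to be a prime not dividing $n$, which gives the lattices of Remark 3.2.

For Theorem 4 with $\delta<1/(2s+1)$, we have $\bar s=s$. Use configuration C with $N$ a multiple of $2D$ and
$$N\asymp(n^2/D)^{1/(4s+1)},\qquad K\asymp N^{s/\beta-1}D^{1/(2\beta)}n^\varepsilon.$$
This is possible because $D=o(N)$, which also gives $N^{2s}D\le Cn$.

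Put $\mu=\tau\sqrt{n/N}$. In all cases
$$nh\ge cn^{1/2-\varepsilon},\qquad\tau\asymp N^{-\bar s}n^{-\beta\varepsilon},\qquad k_0\mu^4\asymp n^{-4\beta\varepsilon}.\tag{13}$$

*The two mixtures.* Take the priors of Lemma 4 with $q>1/\varepsilon$, and let the mean vector be $F=f_{\tau\vartheta}$. The following statements hold with probability tending to one. Under the first prior, $F\in\mathcal G$ by Lemma 3(a). Under the second,
$$F=f_1+g,\qquad f_1=f_{\tau(\vartheta+b)},\qquad g=-f_{\tau b}\in\mathcal G.$$
By (13), $f_1\in\mathcal H^s(R)$ for large $n$. By Lemmas 3(b) and 4, $\mathrm{dist}_n(f_1,\gamma\mathcal G)\ge c\tau$.

It remains to compare the two laws of $Y$. A sufficient statistic consists of independent variables with laws $\mathcal N(\mu_k\vartheta_k,1)$, where $\mu_k=\tau|\psi_k|/\sigma\le C\mu$. Let $\nu$ be the difference of the two block laws. By the Cauchy–Schwarz inequality under the standard normal law, the squared total variation distance for one block is at most
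$$\iint\exp\Bigl(\sum_{k\in\text{block}}\mu_k^2\vartheta_k\vartheta_k'\Bigr)\,\nu(d\vartheta)\,\nu(d\vartheta').\tag{14}$$

For the first kind of matched priors, expand the exponential. The terms of order at most $q$ vanish, so (14) is at most $C\mu^{2q}$.

For the second kind, integrating over the signs gives $\prod_k\cosh(\mu_k^2aa')$. As a power series in $aa'$, this is dominated coefficientwise by $\exp\{Ck_0\mu^4(aa')^2\}$. Again the terms of degree at most $q$ vanish.

In both cases (14) is at most $C(k_0\mu^4)^{q/2}$. Summing over the blocks, the total variation distance between the two mixtures is at most $CNn^{-q\beta\varepsilon}$, which tends to zero.

Consequently the two maximal error probabilities of any test sum to at least $1-o(1)$, which exceeds $2\alpha$ for large $n$. Taking $\gamma=2$ gives $\rho_n^*\ge c\tau$, and larger $\gamma$ gives Remark 3.2. Since $\varepsilon$ is arbitrary, (13) proves the remaining lower bound of Theorem 3, and that of Theorem 4 for $\delta<1/(2s+1)$. For larger $\delta$, make all but $\lceil n^{\delta'}\rceil$ covariates constant and let $\delta'\uparrow1/(2s+1)$. ∎
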